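# Non-Convergence and Universality of the Simple Genetic Algorithm with Standard Crossover and Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-population model is the standard deterministic description of the simple genetic algorithm. Vose's conjecture, which dates from the 1990s, asserts that its trajectories converge. We disprove the conjecture for $k$-point and uniform crossover, at every positive crossover rate and every bitwise mutation rate in $(0,1/2)$. The counterexamples start from the uniform population and survive small perturbations. Under $k$-point crossover, almost every initial population fails to converge. The proof shows that a fixed fitness function can make the algorithm simulate an arbitrary two-player game. Combining this with contraction in the Hilbert projective metric, we show that the algorithm can follow any prescribed inward-pointing vector field on a simplex.

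## 1 Introduction

Genetic algorithms are among the oldest methods for learning and black-box optimization (Holland, 1975; Goldberg, 1989). In each generation, candidates are selected by fitness, recombined and mutated. As the population grows, this random process approaches a deterministic map on distributions of strings (Nix and Vose, 1992; Vose, 1999). Much of the theory describes the algorithm through the fixed points of this map.

That description presupposes that trajectories reach fixed points. This was conjectured to be always the case (Wright and Vose, 1995; Vose, 1999). It is true without crossover, by the Perron–Frobenius theorem, and for linear fitness with small mutation (Vose and Wright, 1994). Wright and Bidwell (1997) found cycles numerically, but with mutation and crossover distributions unlike those in normal use. Wright and Agapie (2001) obtained cycles and chaos with truncation selection and a population-dependent mutation rate. These examples left the conjecture standing for the standard operators.

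**This paper.** We fix a standard crossover and its rate, as well as the mutation rate. We then choose only the string length and the fitness function. We show that convergence can fail whenever the crossover rate is positive.

Population genetics has related examples. Cycles have long been known in diploid models, where fitness belongs to pairs of strings (Akin, 1979; Hastings, 1981; Hofbauer, 1985). The closest work is a recent preprint (arXiv:2612.27555, 2026), which finds cycles and chaos under constant selection on haplotypes. It gives a computer-assisted proof of chaos at one parameter value, and numerical evidence that the chaos attracts. Our results cover the full range of rates of the genetic algorithm, and the proofs use no computation.

### Main Contributions

- **Simulation of games.** The algorithm reproduces the selection–mutation dynamics of any two-player game, although it has only one fitness function (Theorem 3.1).
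- **Failure of the conjecture at all rates.** The trajectory from the uniform population can move by a fixed positive amount in every generation. Under $k$-point crossover, the initial populations that converge can form a null set (Theorem 4.2).
- **Universality and stability.** The shares of suitable sets of strings can follow any prescribed inward-pointing vector field (Theorem 4.4). Non-convergence holds for an open set of fitness functions, and finite populations exhibit it for exponentially many generations (Corollary 5.1).

Section 2 defines the model, and Section 3 states the simulation theorem. Sections 4 and 5 give its consequences. All proofs are in the appendices. Table 1 compares the results with earlier examples.

**Table 1: Examples of non-convergence.**

| Source | Model | Conclusion |
|---|---|---|
| Akin; Hastings; Hofbauer | diploid fitness | cycles |
| Wright and Bidwell | nonstandard mutation and crossover | cycles, found numerically |
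| Wright and Agapie | truncation selection, variable mutation rate | cycles and chaos |
| arXiv:2612.27555 | constant selection on haplotypes | cycles and chaos at selected parameters |
| This paper | standard operators, all rates | robust non-convergence, arbitrary vector fields |

## 2 Model Setup

Let $\Omega=\{0,1\}^\ell$. A *population* is a probability vector $x$ on $\Omega$. Fix a fitness function $f:\Omega\to(0,\infty)$, a crossover rate $\chi\in(0,1]$ and a mutation rate $\mu\in(0,1/2)$.

**Generation $t$.**

- **Step 1.** Form the selected population $y_t=F(x_t)$, where $F(x)(w)\propto f(w)x(w)$.
- **Step 2.** Draw two independent parents from $y_t$. With probability $\chi$ cross them, and otherwise copy the first.
- **Step 3.** Flip each bit of the result independently with probability $\mu$. The law of the child is $x_{t+1}=\mathcal M(y_t)$.

Thus $x_{t+1}=G(x_t)$ and $y_{t+1}=H(y_t)$, where $G=\mathcal M\circ F$ and $H=F\circ\mathcal M$. We consider two regimes.

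- **Regime (i): $k$-point crossover**, for any fixed $k\ge1$. Choose $k$ of the $\ell-1$ gaps uniformly, and switch parents at each chosen gap.
- **Regime (ii): uniform crossover.** Take each bit from either parent, independently and with equal probability.

**Conjecture (Vose).** For every $\ell$, $f$ and $x_0$, the sequence $G^t(x_0)$ converges.

Throughout, the regime, $\chi$ and $\mu$ are arbitrary but fixed. To cover perturbations and sampling error, we call $(x_t)$ an *$\eta$-trajectory* if $\|x_{t+1}-G(x_t)\|\le\eta$ for all $t$. It *starts uniformly* if $x_0$ is within $\eta$ of the uniform population.

### 2.1 Notations

The simplex on a finite set $S$ is $\Delta(S)$. An unmarked norm is the $\ell_1$ norm. We put $\tau=\mu/(1-\mu)\in(0,1)$. A fixed point is *unstable* if the derivative there has an eigenvalue of modulus greater than one.

For positive vectors, the Hilbert projective metric is
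$$d_{\mathcal H}(p,p')=\max_a\log\frac{p_a}{p'_a}-\min_a\log\frac{p_a}{p'_a}.$$
It is unchanged by rescaling either vector, or by multiplying both entrywise by the same positive vector. For probability vectors, $\|p-p'\|\le e^{d_{\mathcal H}(p,p')}-1$.

By the theorem of Birkhoff (1957), every matrix with positive entries contracts $d_{\mathcal H}$ by a factor less than one. In particular, the conjecture holds in the excluded case $\chi=0$, where $G$ is a normalized positive linear map.

## 3 Population-Level Simulation of Two-Player Games

A *game* consists of finite sets $\mathcal A,\mathcal B$ of *alleles*, two positive $\mathcal A\times\mathcal B$ matrices $A,B$, and positive integers $M,M'$. Put $\nu=\tau^{2M}$ and $\nu'=\tau^{2M'}$. Let $K$ be the $\mathcal A\times\mathcal A$ matrix with diagonal entries $1$ and all other entries $\nu$. Define $K'$ on $\mathcal B$ in the same way from $\nu'$.

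The *game map* $T(p,q)=(p',q')$ on $\Delta(\mathcal A)\times\Delta(\mathcal B)$ is
$$p'_a\propto (Kp)_a\sum_b A_{ab}(K'q)_b,\qquad q'_b\propto (K'q)_b\sum_a B_{ab}(Kp)_a. \tag{1}$$

We encode a game by disjoint *classes* of strings, indexed by $\{L,R\}\times\mathcal A\times\mathcal B$. Members of class $(L,a,b)$ are *left donors* and have fitness $A_{ab}$. Members of class $(R,a,b)$ are *right donors* and have fitness $B_{ab}$. These strings are *viable*. All other strings receive a very small fitness.

Write $[y]$ for the vector of class masses of $y$, and $y(L),y(R)$ for the masses of the two donor types. Let $\Phi[y]=(p,q)$, where $p$ is the law of $a$ among left donors and $q$ is the law of $b$ among right donors. Let $\Psi(p,q)$ be the normalization of
$$\tilde\Psi(p,q)_{L,a,b}=A_{ab}(Kp)_a(K'q)_b,\qquad \tilde\Psi(p,q)_{R,a,b}=B_{ab}(Kp)_a(K'q)_b .$$
Then $T=\Phi\circ\Psi$.

Let $4c$ be the ratio of the smallest to the largest entry occurring in $A$ and $B$. Under $\Psi(p,q)$, each donor type has mass at least $2c$.

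**Theorem 3.1 (Game simulation).** For every game and every $\delta\in(0,c)$, there are a length $\ell$, classes, a positive fitness function and $\eta>0$ with the following properties. For an $\eta$-trajectory, put $y_t=F(x_t)$ and $(p_t,q_t)=\Phi[y_t]$, and consider the inequality
$$\big\|[y_t]-\Psi(p_{t-1},q_{t-1})\big\|<\delta . \tag{2}$$

(a) If the trajectory starts uniformly, then (2) holds for all $t\ge0$, with $p_{-1},q_{-1}$ uniform.

(b) In Regime (i), (2) holds for all $t\ge3$, whatever $x_0$ is.

(c) In Regime (i), suppose that every fixed point of $T$ is unstable. Then $G^t(x_0)$ converges only for a Lebesgue-null set of $x_0$.

The map $\Phi$ is Lipschitz where both donor masses are at least $c$. Hence (2) implies
$$\|(p_t,q_t)-T(p_{t-1},q_{t-1})\|\le C\delta, \tag{3}$$
where $C$ depends only on $c$.

**Remark 3.2 (Mechanism).** In Regime (i), every viable string carries a few extra ones, called its *load*, in exactly one of its two halves. There are so many possible loads that a surviving child almost always acquires its load by fresh mutation. An inherited load must then be erased, which is unlikely.

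Nearly all survivors therefore descend from two unloaded halves. They take the left half from a left donor and the right half from a right donor. So $A$ governs selection on the left allele and $B$ governs selection on the right allele. The advantage of recombination in removing mutational load is classical (Kimura and Maruyama, 1966). Here it lets the two halves of a string pursue different objectives.

## 4 Non-Convergence Analysis

### 4.1 Failure of the conjecture

Multiplicative updates are known to move away from interior equilibria of zero-sum games (Bailey and Piliouras, 2018). A version of matching pennies has this behavior under (1).

**Lemma 4.1.** There is a game with two alleles per player such that $T$ is injective and has exactly one fixed point. Both eigenvalues at that point have modulus greater than one. The point is not the pair of uniform distributions.

**Theorem 4.2 (Non-convergence).** In either regime, for every $\chi\in(0,1]$ and $\mu\in(0,1/2)$, there are $\ell$, a positive fitness function and $\eta,\gamma>0$ such that every $\eta$-trajectory that starts uniformly satisfies
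$$\|x_{t+1}-x_t\|\ge\gamma\qquad\text{for all }t\ge0. \tag{4}$$
In Regime (i), moreover, $G^t(x_0)$ fails to converge for almost every $x_0$.

Thus, for these operators and $0<\mu<1/2$, the conjecture holds if and only if the crossover rate is zero. "Almost every" cannot be improved to "every", since $G$ has a fixed point by Brouwer's theorem.

### 4.2 Arbitrary dynamics

Let $\Delta_d=\Delta(\{0,\dots,d\})$, with barycenter $\bar z$. Call a continuous map $X:\Delta_d\to\mathbb R^{d+1}$ an *inward field* if $\sum_iX_i=0$, and $X_i(z)>0$ whenever $z_i=0$.

**Lemma 4.3.** Let $X$ be an inward field and $\varepsilon\in(0,1)$. There are a game with $\mathcal B=\{0,\dots,d\}$, a step $h\in(0,\varepsilon)$ and times $t_1\le t_0$ such that every orbit $(p_t,q_t)_{t\ge0}$ of $T$ satisfies
$$\|q_{t+1}-q_t-hX(q_t)\|<\varepsilon h \tag{5}$$
for $t\ge t_0$. If $(p_0,q_0)$ is the image under $T$ of the uniform pair, then (5) holds for $t\ge t_1$, and $\|q_{t_1}-\bar z\|<\varepsilon$.

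In this game, the first player tracks the position of the second and supplies the desired velocity. For fixed $q$, its update is the house-of-cards model of Kingman (1978). We control it in the Hilbert projective metric, as Zhao, Fu and Pham (2025) do for the same update in the retraining of generative models.

**Theorem 4.4 (Universality).** Fix either regime, $\chi\in(0,1]$ and $\mu\in(0,1/2)$. For every inward field $X$ and $\varepsilon\in(0,1)$, there are $\ell$, a positive fitness function, a partition $\Omega=E_0\cup\dots\cup E_d$, numbers $h\in(0,\varepsilon)$ and $\eta>0$, and times $t_0,t_1$ with the following properties. Put $z_t=(y_t(E_0),\dots,y_t(E_d))$.

(a) Every $\eta$-trajectory that starts uniformly has $\|z_{t_1}-\bar z\|<\varepsilon$ and
$$\|z_{t+1}-z_t-hX(z_t)\|<\varepsilon h\qquad\text{for all }t\ge t_1 .$$

(b) In Regime (i), the displayed inequality holds for every $\eta$-trajectory and all $t\ge t_0$.

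**Remark 4.5.** Any smooth vector field on a bounded region of $\mathbb R^d$ can be placed inside $\Delta_d$ by an affine map and modified near the boundary to point inward. By Grönwall's inequality, $z_t$ then follows its flow to any desired accuracy on every window of a prescribed duration. Comparable results are known for competing species (Smale, 1976) and for learning in games (Andrade, Frongillo and Piliouras, 2021). In those models payoffs depend on the population, whereas here the fitness of each string is constant.

## 5 Stability under Perturbations

With population size $P$, the algorithm takes $x_0$ to be the empirical law of $P$ uniform strings. It takes $x_{t+1}$ to be the empirical law of $P$ independent draws from $G(x_t)$.

**Corollary 5.1.**

(a) In Theorem 4.2, the trajectory from the uniform population still satisfies (4) after any sufficiently small change of $f$, $\chi$ and $\mu$. In particular, (4) occurs for an integer-valued fitness function.

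(b) For the fitness functions of Theorems 4.2 and 4.4, there is $c_0>0$ such that the following holds for all large $P$. With probability at least $1-e^{-c_0P}$, the finite algorithm satisfies (4), respectively Theorem 4.4(a), up to generation $e^{c_0P}$.

## 6 Discussion

Fixed points do not suffice to describe the simple genetic algorithm, even with its standard operators. Any general convergence theorem must restrict the fitness function or the string length. Our constructions use long strings and very large fitness ratios, and they leave several questions open.

- **Short strings.** For given rates, what is the smallest length at which convergence can fail?
- **Mutation rate $1/\ell$.** Our examples have $\mu\ell\gg1$. Does Theorem 4.4 remain true under the constraint $\mu=1/\ell$?
- **Almost every start under uniform crossover.** In Regime (ii) we control a neighborhood of the uniform population. Can the convergent initial populations form a null set there too?

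## References

Akin, E. (1979). *The Geometry of Population Genetics.* Springer.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. *COLT.*

arXiv:2612.27555 (2026). Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. Preprint.

Bailey, J. P. and Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *ACM EC.*

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Goldberg, D. E. (1989). *Genetic Algorithms in Search, Optimization, and Machine Learning.* Addison-Wesley.

Hastings, A. (1981). Stable cycling in discrete-time genetic models. *Proc. Natl. Acad. Sci.* 78.

Hofbauer, J. (1985). The selection mutation equation. *J. Math. Biol.* 23.

Holland, J. H. (1975). *Adaptation in Natural and Artificial Systems.* University of Michigan Press.

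Kimura, M. and Maruyama, T. (1966). The mutational load with epistatic gene interactions in fitness. *Genetics* 54.

Kingman, J. F. C. (1978). A simple model for the balance between selection and mutation. *J. Appl. Probab.* 15.

Nix, A. E. and Vose, M. D. (1992). Modeling genetic algorithms with Markov chains. *Ann. Math. Artif. Intell.* 5.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.

Vose, M. D. (1999). *The Simple Genetic Algorithm: Foundations and Theory.* MIT Press.

Vose, M. D. and Wright, A. H. (1994). Simple genetic algorithms with linear fitness. *Evol. Comput.* 2.

Wright, A. H. and Agapie, A. (2001). Cyclic and chaotic behavior in genetic algorithms. *GECCO.*

Wright, A. H. and Bidwell, G. L. (1997). A search for counterexamples to two conjectures on the simple genetic algorithm. *Foundations of Genetic Algorithms* 4.

Wright, A. H. and Vose, M. D. (1995). Finiteness of the fixed point set for the simple genetic algorithm. *Evol. Comput.* 3.

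Zhao, H., Fu, J., and Pham, T. (2025). Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv preprint.

## Appendix A. Auxiliary Results for Game Simulation

Every entry of $\mathcal M(y)$ is at least $\mu^\ell$. Hence $H$ is smooth on the closed simplex even when $f$ is only nonnegative and nonzero. For fixed $\ell$, it depends continuously, in the $C^1$ topology, on $f$ and on the coefficients of $\mathcal M$. We therefore give nonviable strings fitness zero at first, and raise that value at the end.

For positive $f$, the map $F$ is a diffeomorphism of the simplex. So along $\eta$-trajectories, $\|y_{t+1}-H(y_t)\|\to0$ uniformly as $\eta\to0$. We always choose $\eta$ last.

A *weight* is a transition probability divided by $1-\mu$ for each locus. Thus mutation across Hamming distance $r$ has weight $\tau^r$. Call $y$ *balanced* if it is supported on viable strings and $y(L),y(R)\ge c$.

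Both constructions have an integer parameter $j$. For suitable $y$, they give
$$[Hy]\ \propto\ y(L)\,y(R)\,\tilde\Psi(\Phi[y])+O(\tau^j), \tag{6}$$
with a constant depending only on the game and $\chi$. For balanced $y$, the total mass of the main term is bounded below. Hence, for large $j$,
$$\big\|[Hy]-\Psi(\Phi[y])\big\|<\delta . \tag{7}$$
Since $\delta<c$, both donor masses of $Hy$ then exceed $c$.

In both constructions, all classes have the same size. Applying $F$ to the uniform population therefore gives the class masses $\Psi(p_{-1},q_{-1})$, with $p_{-1},q_{-1}$ uniform.

### A.1 Auxiliary for Regime (i)

*Proof of Theorem 3.1(a) in Regime (i), and of Theorem 3.1(b).*

**Construction.** A string consists, in order, of a left segment, a spacer, a right segment and a tail. The spacer and the tail each have $s$ loci and do not affect fitness.

The left segment has $|\mathcal A|$ blocks of $M$ loci and a load field of $n$ loci. It carries allele $a$ if block $a$ is all ones and the other blocks are all zeros. The right segment is built in the same way from $\mathcal B$ and $M'$. Mutation between alleles has weights $K$ and $K'$.

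Class $(L,a,b)$ consists of the strings with alleles $a,b$, no ones in the left load field, and exactly $j$ ones in the right load field. Class $(R,a,b)$ is defined with the two load fields exchanged.

The marginal law of the two segments evolves autonomously, and we let $H$ act on this marginal. As $s\to\infty$, the probability of a cut inside a segment tends to zero. Given crossover, the probability of an odd number of cuts between the segments tends to $1/2$.

So $H$ converges in $C^1$ to a map $H_0$ with the following crossover rule. With probability $\chi/2$, the segments come from two independent parents. Otherwise they come from one parent. We first analyze $H_0$.

**The load fields.** A field with $w\in\{0,j\}$ ones becomes empty with weight $\tau^w$. The total weight with which it ends with exactly $j$ ones is $\binom nj\tau^j\theta(w)$, where $\theta(0)=1$ and
$$\theta(j)=\mathbb E\,\tau^{\,j-2I}.$$
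Here $I$ is the overlap of a uniform $j$-subset of the field with a fixed $j$-subset. Since $\mathbb P(I=0)\to1$ as $n\to\infty$, we can choose $n=n(j)$ with $\tau^j\le\theta(j)\le2\tau^j$.

Consider a string that, before mutation, has alleles $a_0,b_0$ and loads $w_L,w_R\in\{0,j\}$. Remove the common factor $\binom nj\tau^j$. Its weights into classes $(L,a,b)$ and $(R,a,b)$ are then $K_{a_0a}K'_{b_0b}$ times, respectively,
$$\tau^{w_L}\theta(w_R)\qquad\text{and}\qquad\theta(w_L)\tau^{w_R}. \tag{8}$$
Both factors equal $1$ if $w_L=w_R=0$. Otherwise both are at most $2\tau^j$.

Let $y$ be supported on viable strings. Both loads vanish exactly when the left segment comes from a left donor and the right segment from a right donor. This event has probability $(\chi/2)y(L)y(R)$. Given the event, the alleles are independent, with laws $\Phi[y]$. This proves (6) for $H_0$, and hence (7) for balanced $y$ and large $j$.

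**Arbitrary starts.** For every $y$, the population $H_0y$ is supported on viable strings. The two factors in (8) differ by a factor of at most two. So each donor mass of $H_0^2y$ is at least $4c/3$, and (7) holds at $H_0^2y$.

We now have strict inequalities that involve three steps of $H_0$ and hold on a compact simplex of fixed dimension. They persist for large $s$, for small positive nonviable fitness, and under small errors in each step. Applying them to $y_{t-3},\dots,y_t$ proves (b).

For the uniform population, $y_0$ is already balanced and has class masses $\Psi(p_{-1},q_{-1})$. So (2) holds at $t=0,1,2$ under $H_0$, and it persists in the same way. This proves (a). ∎

### A.2 Auxiliary for Regime (ii)

*Proof of Theorem 3.1(a) in Regime (ii).*

Put $\alpha=(1+\tau)/2$, and note that $\tau<\alpha^2$. Identify a string with its set of ones. At a locus where the parents differ, crossover followed by mutation gives either bit with weight $\alpha$. Hence, on a region where parents $u,v$ are disjoint, child $w$ has weight
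$$\alpha^{|u|+|v|}\,\tau^{|w\setminus(u\cup v)|}. \tag{9}$$

**Construction.** We choose $j$, $N$ and $N'$ large, in that order. Put $n=\lceil\tau^{2j-N}\rceil$ and $n'=\lceil\tau^{-2N'}\rceil$. The loci form three regions.

- The left region has $n$ *sites*. Each site has a *core* of $N$ loci and $|\mathcal A|$ blocks of $2M$ loci.
- The right region has $n$ sites, built in the same way from $\mathcal B$ and $M'$.
- The third region has $n'$ sites of $N'$ loci.

An *intact token* with allele $a$ is the union of the core and block $a$ of one site. A *damaged token* is obtained from it by deleting $j$ core loci.

A viable string is the union of one left token, one right token and one full site of the third region, where exactly one of the two tokens is intact. It is a left donor if the left token is intact, and a right donor otherwise.

The *shape* of a viable string is all of its data except the three site indices. A population on viable strings is *symmetric* if, given the shape, the three sites are independent and uniform. Uniform crossover and mutation commute with permutations of loci. So $H$ preserves symmetry.

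**Step 1: symmetric populations.** Fix the shapes $u,v,w$ of the left tokens of two crossed parents and their child, viewed as subsets of one site. Average the left-region weight over the parents' sites, sum it over the child's site, and divide by $\alpha^{|u|+|v|}$. By (9), the result is
$$W=\Big(1-\frac1n\Big)\Big(\tau^{|w\setminus u|}+\tau^{|w\setminus v|}+(n-2)\tau^{|w|}\Big)+W_{\rm col}. \tag{10}$$
The third summand corresponds to a *fresh* site for the child. The term $W_{\rm col}$ corresponds to a *collision*, in which the parents share a site. All single-locus weights are at most one, so
$$0\le W_{\rm col}\le n^{-1}\alpha^{-|u|-|v|}\big(1+n\tau^{|w|}\big).$$
Token sizes lie between $N-j+2M$ and $N+2M$. Hence, for fixed $j$ and $N\to\infty$,
$$\tau^{2j+2M}\le n\tau^{|w|}\le2\tau^j,\qquad W_{\rm col}=O\big((\tau/\alpha^2)^N\big)\to0 . \tag{11}$$

Let $u,w$ have alleles $a_u,a$. Then $\tau^{|w\setminus u|}$ is $K_{a_ua}$ times a factor from the core, for which there are three cases.

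- If $u$ is intact, the factor is $1$.
- If $u$ is damaged and $w$ is intact, it is $\tau^j$.
- If both are damaged, its average over the $\binom Nj$ damage patterns of $w$ tends to $\tau^j$ as $N\to\infty$.

So for large $N$, after averaging over any damage pattern of $w$,
$$W=\sum_{\text{parents that are left donors}}K_{a_{\rm parent}\,a}+O(\tau^j).$$
The same holds in the right region, with right donors and $K'$.

Only one token of the child is damaged, so the two estimates can be multiplied. The removed powers of $\alpha$ have a constant product, because all viable strings have the same size. Now average over the two independent parents and multiply by fitness. Up to a constant factor, crossed children contribute the right side of (6).

It remains to show that copied children are negligible. In the third region, their total weight is $Z_0=1+(n'-1)\tau^{2N'}\le2$. The total weight of crossed children there is
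$$Z=\Big(1-\frac1{n'}\Big)\alpha^{2N'}\big(2+(n'-2)\tau^{N'}\big)+\frac{Z_0}{n'}\ \sim\ (\alpha^2/\tau)^{N'}\to\infty . \tag{12}$$
The weights in the other regions do not depend on $N'$. So (6) holds for large $N'$, and (7) holds for all balanced symmetric populations.

**Step 2: symmetry is attracting.** Write a positive population on viable strings as $y=\bar y(1+\psi)$. Here $\bar y$ is symmetric, and $\psi$ has zero average over the sites for each shape. Then
$$\mathcal M(y)(w)=\mathcal M(\bar y)(w)\big(1+\mathcal L\psi(w)+O(\|\psi\|_\infty^2)\big),$$
where
$$\mathcal L\psi(w)=\mathbb E_{\bar y}\Big[\sum_{\text{parents}}\psi(\text{parent})\ \Big|\ \text{child}=w\Big].$$
The sum has two terms for a crossed child and one term for a copy.

Decompose $\psi=\sum_S\psi_S$ over the nonempty sets $S$ of regions. The component $\psi_S$ depends only on the shape and the sites in $S$, and has zero average in each of those sites. Put $\|\psi\|_*=\max_S\|\psi_S\|_\infty$.

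Condition further on the parents' shapes and on whether crossover occurred. By symmetry, the conditional law of these data does not depend on the child's sites. Given the data, the three regions are independent.

Consider a region with $m$ sites. Parent $i$ occupies the child's site with some probability $\pi_i$, and is otherwise uniform on the other sites. So conditional expectation multiplies a zero-average function of that site by
$$\lambda_i=\frac{m\pi_i-1}{m-1},\qquad |\lambda_i|\le\min\Big\{1,\ \pi_i+\frac1{m-1}\Big\}.$$
For a copy, $|\lambda_1|<1$, because $0<\pi_1<1$. For a crossed child,
$$|\lambda_1|+|\lambda_2|\le1-\mathbb P(\text{fresh})+\mathbb P(\text{collision})+\frac2{m-1}. \tag{13}$$

In the left and right regions, (10) and (11) bound $\mathbb P(\text{fresh})$ below independently of $N$, while $\mathbb P(\text{collision})\to0$. In the third region, (12) gives $\mathbb P(\text{fresh})\to1$. So for large $N$ and $N'$, the right side of (13) is less than one, for all shapes and all regions.

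The contribution of parent $i$ to $\mathcal L\psi_S$ carries the product of its multipliers $\lambda_i$ over the regions in $S$. Thus $\mathcal L$ preserves the decomposition, and
$$\|\mathcal L\psi\|_*\le\kappa_0\|\psi\|_*$$
for some $\kappa_0<1$ independent of $\bar y$.

Fitness depends only on the shape. So the symmetric part of $Hy$ is $H\bar y+O(\|\psi\|_*^2)$, and its relative deviation from symmetry is $\mathcal L\psi+O(\|\psi\|_*^2)$.

**Step 3: a trapping neighborhood.** Let $y_0$ be the image under $F$ of the uniform population. Choose $c'>0$ strictly below the mass of every viable string under $y_0$ and under every $Hy$. Let $\mathcal N_0$ consist of the populations $\bar y(1+\psi)$ such that $\bar y$ is balanced and symmetric, $\bar y\ge c'$ on viable strings, and $\|\psi\|_*\le r$.

For small $r$, Steps 1 and 2 show that (7) holds on the compact set $\mathcal N_0$. They also show that $H$ maps $\mathcal N_0$ into its interior relative to the viable face.

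Let $\mathcal N$ consist of the populations with viable mass at least $1-r'$ whose conditional law on viable strings lies in $\mathcal N_0$. For small $r'$, inequality (7) holds on $\mathcal N$, and $H(\mathcal N)$ and $y_0$ lie in the interior of $\mathcal N$. These properties persist for small positive nonviable fitness and under small errors in each step. This proves (a). ∎

### A.3 Almost every initial population

*Proof of Theorem 3.1(c).* We use the construction of Appendix A.1.

**All fixed points are unstable.** By (8), the class masses of a viable population evolve autonomously under $H_0$. Call the resulting map $\hat H_j$. Its fixed points are balanced.

The error in (6) is a polynomial in $[y]$ of degree at most two, with coefficients $O(\tau^j)$. Hence $\hat H_j\to\Psi\circ\Phi$ in $C^1$ on the balanced class vectors.

Fixed points of $\Psi\circ\Phi$ correspond to those of $T=\Phi\circ\Psi$, with the same nonzero eigenvalues. They are therefore unstable. By compactness and continuity of the spectral radius, so are all fixed points of $\hat H_j$ for large $j$.

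Fixed points of $H_0$ lie in the invariant viable face. On that face, the linear surjection $y\mapsto[y]$ intertwines $H_0$ with $\hat H_j$. So these fixed points are unstable too.

The final map $H$ is arbitrarily $C^1$-close to $H_0$. By the same compactness argument, we may assume that all of its fixed points are unstable.

**Only a null set stays near a fixed point.** At a fixed point, split the tangent space as $V^u\oplus V^{cs}$, according to whether the eigenvalues have modulus greater than one. Choose norms in which the derivative expands $V^u$ by at least $\Lambda>1$, and has norm less than $\Lambda$ on $V^{cs}$.

On a small convex neighborhood, $H$ differs from its linearization by a map with small Lipschitz constant. Suppose that two orbits stay in this neighborhood and initially differ by a nonzero vector in $V^u$. By induction, their difference $v$ always satisfies $\|v^u\|\ge\|v^{cs}\|$, and $\|v^u\|$ grows geometrically. This is impossible.

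So the set of points whose orbits stay in the neighborhood meets each translate of $V^u$ at most once. By Fubini's theorem it is null. Finitely many such neighborhoods cover the fixed points, and every convergent orbit eventually stays in one of them.

**Preimages of null sets are null.** At the uniform population, the derivative of $\mathcal M$ is diagonal in the Walsh basis. For a nonempty set $S$ of segment loci, the eigenvalue is
$$(1-2\mu)^{|S|}\ \mathbb P(\text{all loci of }S\text{ come from one parent}).$$
This is positive, because all cuts may fall in the tail.

Since $F$ is a diffeomorphism, the Jacobian determinant of $H$ is a nonzero rational function. Thus $H$ is a local diffeomorphism outside a null set, and preimages of null sets are null. It follows that the points with convergent $H$-orbits form a null set.

Finally, the map from $x_0$ to the segment marginal of $F(x_0)$ is a submersion. So the set of $x_0$ with convergent $G$-orbits is null as well. ∎

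## Appendix B. Auxiliary Results for Non-Convergence Analysis

*Proof of Lemma 4.1.* Take $\nu'=\nu$ and
$$A=\begin{pmatrix}e^\beta&e^\beta\nu\\ \nu&1\end{pmatrix},\qquad B=\begin{pmatrix}\nu&1\\1&\nu\end{pmatrix}.$$
Use the coordinates $u=\log(p_1/p_2)$ and $v=\log(q_1/q_2)$, which range over $[-\infty,\infty]$. Then (1) becomes
$$u'=\beta+\varphi(u)+\varphi(\varphi(v)),\qquad v'=\varphi(v)-\varphi(\varphi(u)),\qquad \varphi(u)=\log\frac{e^u+\nu}{\nu e^u+1}.$$
The function $\varphi$ is bounded, and both $\varphi(u)$ and $u-\varphi(u)$ are strictly increasing.

Compare two points, and let $\sigma_u,\sigma_v$ be the signs of their coordinate differences.

- If the points have the same image, the two equations give $\sigma_u=-\sigma_v$ and $\sigma_v=\sigma_u$.
- If both points are fixed, the equations give $\sigma_u=\sigma_v$ and $\sigma_v=-\sigma_u$.

In either case the points coincide. So $T$ is injective and, by Brouwer's theorem, has exactly one fixed point. By uniqueness and compactness, that point depends continuously on $\beta$.

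For $\beta=0$ the fixed point is the origin. Its eigenvalues are $\rho\pm i\rho^2$, where $\rho=(1-\nu)/(1+\nu)$. Choose $M$ so large that $\rho^2+\rho^4>1$. For small $\beta>0$, both eigenvalues remain outside the unit circle, and the origin is no longer fixed. ∎

*Proof of Theorem 4.2.* Take the game of Lemma 4.1, with fixed point $\omega_*$. In a suitable norm, $T$ expands distances from $\omega_*$ by a factor greater than one on a neighborhood of $\omega_*$. By injectivity and compactness, the image of the complement of that neighborhood stays away from $\omega_*$.

Hence there is a small open ball $V$ about $\omega_*$ such that $T$ maps the complement of $V$ into the complement of $\overline V$. We may also assume that the uniform pair lies outside $\overline V$. On the compact complement of $V$, we have $\|T\omega-\omega\|\ge2\gamma_0$ for some $\gamma_0>0$.

Apply Theorem 3.1(a) with $\delta$ small. By (3) and induction, $(p_t,q_t)$ never enters $V$. It therefore moves by at least $\gamma_0$ in every generation.

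The map $x\mapsto\Phi[F(x)]$ is uniformly continuous on the compact set where both donor masses of $F(x)$ are at least $c$. This gives (4). The last assertion follows from Theorem 3.1(c). ∎

*Proof of Lemma 4.3.* Put $\varepsilon'=\varepsilon/10$.

**Growth rates.** For $0<c_1<1/(2d+2)$, let
$$g_i(q)=\frac{X_i(q)}{\max(q_i,c_1)}.$$
We have $|\langle q,g(q)\rangle|\le\max\|X\|$. Also, $X_i$ is bounded below by a positive constant near the face $q_i=0$. So we can fix $c_1$ with
$$g_i(q)-\langle q,g(q)\rangle\ge2\qquad\text{whenever }q_i\le2c_1. \tag{14}$$
If all $q_i\ge c_1$, then $q_ig_i(q)=X_i(q)$ and $\langle q,g(q)\rangle=0$.

**The game.** Choose $r>0$ such that $\|g(q)-g(q')\|_\infty\le\varepsilon'$ whenever $\|q-q'\|_2\le2r$. Let $\{\zeta_a:a\in\mathcal A\}$ be a finite Euclidean $r$-net of $\Delta_d$, of size $m$. Set
$$A_{ab}=2+2\zeta_{a,b}-\|\zeta_a\|_2^2\in[1,3],\qquad B_{ab}=1+h\,g_b(\zeta_a).$$
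The matrix $B$ is positive for small $h$, and
$$(Aq)_a=2+\|q\|_2^2-\|q-\zeta_a\|_2^2 .$$
Rescale $K$ and $K'$ to be stochastic. This does not change $T$.

**The first player at fixed $q$.** Define $S_q(p)_a\propto(Aq)_a(Kp)_a$. By Birkhoff's theorem, $S_q$ contracts $d_{\mathcal H}$ by a factor $\kappa<1$ that depends only on $K$. Let $p^*(q)$ be its fixed point, so that
$$\lambda p^*_a=(Aq)_a(Kp^*)_a,\qquad \lambda=\sum_a(Aq)_a(Kp^*)_a .$$
Since $K_{aa}\ge1-m\nu$, the first equation gives $\lambda\ge(1-m\nu)\max_a(Aq)_a$. The second then gives
$$\sum_a(Kp^*)_a\Big(\max_{a'}(Aq)_{a'}-(Aq)_a\Big)\le3m\nu .$$
If $\|q-\zeta_a\|_2>2r$, the bracket is at least $3r^2$. Such alleles therefore have total mass at most $m\nu/r^2$ under $Kp^*$. Fix $\nu=\tau^{2M}$ so small that, for all $q$,
$$\Big\|\sum_a(Kp^*(q))_a\,g(\zeta_a)-g(q)\Big\|_\infty\le2\varepsilon'. \tag{15}$$

**Tracking.** From now on, implied constants do not depend on $h$ or on the orbit. Choose $\nu'=\tau^{2M'}\le h^2$. Then $K'q_t=q_t+O(h^2)$ and $q_{t+1}=q_t+O(h)$.

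We have
$$d_{\mathcal H}(S_qp,S_{q'}p)=d_{\mathcal H}(Aq,Aq')=O(\|q-q'\|).$$
Together with contraction, this shows that $p^*$ is Lipschitz into $d_{\mathcal H}$. Put $D_t=d_{\mathcal H}(p_t,p^*(q_t))$. Since $p_{t+1}=S_{K'q_t}(p_t)$, the triangle inequality gives
$$D_{t+1}\le\kappa D_t+O(h),\qquad D_1\le2\log(3/\nu).$$

Let $\hat g_t=\sum_a(Kp_t)_a\,g(\zeta_a)$. By (15), there is $t_1\ge1$, independent of $h$, such that $\|\hat g_t-g(q_t)\|_\infty\le3\varepsilon'$ for all $t\ge t_1$ and small $h$. For such $t$ and $h$,
$$q_{t+1,i}=(K'q_t)_i\,\frac{1+h\hat g_{t,i}}{1+h\langle K'q_t,\hat g_t\rangle}=(K'q_t)_i\Big(1+h\big(g_i(q_t)-\langle q_t,g(q_t)\rangle+\xi_{t,i}\big)\Big), \tag{16}$$
where $|\xi_{t,i}|\le7\varepsilon'$.

**Leaving the boundary.** Let $t\ge t_1$, and note that $(K'q_t)_i\ge(1-dh^2)q_{t,i}$. For small $h$, (14) and (16) show that a coordinate at most $2c_1$ grows by a factor of at least $1+h$. A coordinate above $2c_1$ stays above $c_1$ in the next step.

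Moreover, every coordinate is at least a constant multiple of $\nu'$ at every time $t\ge1$. So there is a time $t_0\ge t_1$, common to all orbits, from which all coordinates are at least $c_1$. Whenever they are, (16) gives
$$\|q_{t+1}-q_t-hX(q_t)\|\le7\varepsilon'h+O(h^2)<\varepsilon h .$$

For the orbit coming from the uniform pair, $\|q_{t_1}-\bar z\|=O(h)$. For small $h$, this distance is less than $\varepsilon$, and all coordinates are at least $c_1$ from time $t_1$ on. ∎

*Proof of Theorem 4.4.* Take the game of Lemma 4.3. Multiply $A$ by a small positive constant, which leaves $T$ unchanged. Then apply Theorem 3.1.

Let $E_i$ be the union of the classes with right allele $i$, and add the nonviable strings to $E_0$. Whenever (2) holds,
$$\|z_t-q_t\|\le2\big(1-y_t(R)\big)\le2\Big(\delta+\frac{\max A}{\min B}\Big).$$
By choosing first the scale of $A$ and then $\delta$, we can make both this bound and the error in (3) as small as we wish.

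By compactness, (5) holds at time $t_0$ with a margin that is uniform over all orbits. By (3) and uniform continuity of $T$, the pairs $(p_s,q_s)$ for $t-t_0\le s\le t+1$ are arbitrarily close to the exact orbit of $(p_{t-t_0},q_{t-t_0})$.

Since $X$ is uniformly continuous, the required inequality for $z_t$ follows for all $t\ge t_0+3$. This proves (b), after increasing $t_0$ by three, and it proves (a) at these times. The finitely many remaining assertions in (a) follow by comparison with the orbit coming from the uniform pair. ∎

## Appendix C. Stability Analysis

*Proof of Corollary 5.1.* (a) A small change of $f$, $\chi$ and $\mu$ changes $G$ uniformly by at most $\eta$. So trajectories of the new map are $\eta$-trajectories of the old one. We may therefore take $f$ rational, and clearing denominators does not change $G$.

(b) Apply Hoeffding's inequality to each of the $2^\ell$ coordinates. The sampling error in one generation exceeds $\eta$ with conditional probability at most $2^{\ell+1}\exp(-2P\eta^2/4^\ell)$.

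Take $c_0=\eta^2/(2\cdot4^\ell)$. For large $P$, a union bound shows that, with probability at least $1-e^{-c_0P}$, no such error occurs through generation $e^{c_0P}+1$. On this event, the run is the beginning of an $\eta$-trajectory that starts uniformly. Theorems 4.2 and 4.4(a) then apply. ∎
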